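# How Much Security Can an Audit Buy? A Sharp Cube-Root Law for Patient Vendors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A liability waiver granted on passing a security audit is only as good as the audit. Tests are noisy, waiting is costly, and a vendor can keep patching its product while it waits. Huang, Biczók, and Liu modeled this situation and compared several one- and two-step audits. Their work leaves open what the best audit can achieve.

We answer this question asymptotically as the vendor's per-test discount factor $\alpha=1-\varepsilon$ tends to one. We assume a committed auditor, smooth costs, and conditionally independent tests with a smooth monotone likelihood ratio and light-tailed scores. Over all randomized, history-dependent audits, the largest investment that can be guaranteed in every certified product falls short of the vendor's capacity by $(K+o(1))(\varepsilon/\ln(1/\varepsilon))^{1/3}$, with $K$ explicit. A concealed spot check approaches this bound and induces a single up-front investment. If the vendor's payoff stays bounded away from zero, every asymptotically optimal audit has the same rescaled limiting distribution of certification times, which is triangular. By comparison, audits that certify at the first passed test close the gap at best logarithmically. If patching during the audit is impossible, the optimal gap is of order $\sqrt{\varepsilon}$.

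## I. Introduction

Software vendors bear little of the harm caused by insecure products, and they invest accordingly [1]. One proposed remedy makes vendors liable but offers a safe harbor to those who meet a standard of care [2]. Investment in security cannot be observed directly, so the standard must be enforced by a noisy audit. If participation is voluntary, every delay and every mistaken rejection reduces the investment that the auditor can ask for.

Huang, Biczók, and Liu [3] introduced a model with a feature characteristic of software: investment is cumulative, and the vendor may add to it between tests. They solved the vendor's problem under a repeated test. For linear test functions, they showed that an easy test followed by harder ones can outperform a static audit. They also proposed maximizing participation subject to a minimum effort requirement as a direction for future work. All of their audits end at the first passed test.

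In this work, we optimize over all audits. The auditor may pool evidence, randomize in secret, delay its verdict, and exchange arbitrary messages with the vendor. Let $R$ be the vendor's revenue, $C$ its cost function, and $x^*$ the investment at which immediate certification is worth exactly its outside option. Let $I(x)$ be the Fisher information of one test. Under the regularity assumptions of Section II, the largest enforceable standard is

$$
X_\alpha=x^*-(1+o(1))\left(\frac{9R\,(1-\alpha)}{2\,C'(x^*)\,I(x^*)\,\ln\frac1{1-\alpha}}\right)^{1/3}\qquad(\alpha\to1). \tag{1}
$$

This limit describes tests that are short relative to the vendor's planning horizon, as with automated testing.

The closest work outside security concerns an action that is taken once and then monitored. Georgiadis and Szentes [4] study costly sequential monitoring, Hoffmann, Inderst, and Opp [5] study deferred rewards, and Frick, Iijima, and Ishii [6] find convergence rates as data become plentiful. In these models the agent cannot revise its action during the inspection. Rates as discounting vanishes are studied for repeated games in [7], [8]. Random review dates appear in [9], [10], and [11], [12] design approval rules for products of fixed quality. To our knowledge, none of these works gives (1) or the waiting-time law below.

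Several of our tools are borrowed. These are the likelihood-ratio form of incentive constraints [13], punishment on tail events [14], withheld feedback [15], and rare inspections [16]. Bounding incentives through the tails of a score martingale is in the spirit of [8]. The new step is a family of deviations in which the vendor postpones a thin layer of investment for a chosen length of time. Together, these deviations constrain the whole distribution of the certification time.

Our main findings, all as $\alpha\to1$ and under the assumptions of Section II, are the following.

- No audit improves on (1). If the vendor's payoff stays bounded away from zero, an audit that meets the bound must have an asymptotically triangular certification time (Section III).
- An explicit finite audit comes arbitrarily close to the constant in (1). Every optimal response to it is "one-and-done" (Section IV).
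- The same formula determines the best participation incentive under a minimum effort requirement (Section V).
- Audits that certify at the first pass leave a gap of order at least $1/(L\ln L)$, where $L=\ln\frac1{1-\alpha}$. If patching is impossible, the optimal gap is asymptotic to $\sqrt{2(1-\alpha)/I(x^*)}$ (Section VI).

Section II presents the model and Section VII concludes. The proofs for Section VI are in the appendix.

## II. Model and Preliminaries

### A. Problem Description

*The Vendor.* Before round $t=1,2,\dots$, the vendor privately chooses a cumulative investment $x_t\ge x_{t-1}$, where $x_0=0$. A test then produces an outcome $Y_t\in\mathbb R$, which has density $f_{x_t}$ given the entire past. The process ends in the round $\tau\le\infty$ in which the product is certified. As in [3], the vendor maximizes the expectation of

$$
\Pi=\alpha^{\tau-1}R-\sum_{t\ge1}e_t,\qquad e_t=\alpha^{t-1}\big(C(x_t)-C(x_{t-1})\big)\mathbf 1\{t\le\tau\}.
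$$

Here $R>0$, and terms containing $\alpha^\infty$ are zero.

*The Auditor.* An *audit* is any rule, announced and committed to in advance, for sending messages and deciding when to certify. It may use all past outcomes, the vendor's messages, and private randomness. The vendor learns about outcomes only through the auditor. We take all private randomness to be drawn at the outset, as two seeds.

The following assumptions are in force throughout.

**Assumption 1.** $C$ is continuously differentiable and unbounded on $[0,\infty)$, with $C(0)=0$ and $C'>0$ on $(0,\infty)$.

**Assumption 2.** The densities $f_x$, taken with respect to a fixed measure, are positive on a common support and continuously differentiable in $x\ge0$. The score $\ell_x(y)=\partial_x\ln f_x(y)$ is nondecreasing in $y$, and $I(x)=\mathbb E_x\ell_x^2>0$. For each $\bar x$, the envelope $H=\sup_{z\le\bar x}|\ell_z|$ satisfies $\sup_{x\le \bar x}\mathbb E_xe^{aH}<\infty$ for some $a>0$.

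Assumption 2 covers the Gaussian measurement $Y\sim\mathcal N(x,\sigma^2)$ of [3], for which $I=1/\sigma^2$. It also covers pass/fail tests with a smooth pass probability $p(x)\in(0,1)$ and $p'>0$. It excludes the truncated linear tests of [3], whose outcomes can rule out an investment level with certainty.

An audit *enforces* a standard $s>0$ with *value* $U$ if the vendor has an optimal strategy with expected payoff $U$ such that

$$\mathbb P(\tau<\infty)>0\qquad\text{and}\qquad x_\tau\ge s\ \text{ a.s. on }\{\tau<\infty\}.$$

Investing nothing is always possible, so $U\ge0$. The *burden* of the audit is

$$B=R-C(s)-U,$$

the vendor's loss relative to investing $s$ and being certified at once.

### B. Preliminaries

All limits are taken as $\alpha\to1$, possibly along a sequence, with $R$, $C$, and $(f_x)$ fixed. The standard $s=s_\alpha$ may vary, subject to $s_\alpha\to\bar s>0$. Write $\varepsilon=1-\alpha$, $L=\ln(1/\varepsilon)$, $c=C'(\bar s)$, $I=I(\bar s)$, and

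$$
\Delta=\Delta(\bar s)=\Big(\frac{9R\varepsilon}{2cIL}\Big)^{1/3},\qquad d=c\Delta,\qquad T=\Big\lceil\frac{d}{R\varepsilon}\Big\rceil .
$$

Then $\Delta=\varepsilon^{1/3+o(1)}$, $T=\varepsilon^{-2/3+o(1)}$, and

$$
R\varepsilon T\sim d,\qquad \Delta^{-2}\sim\tfrac29\,ILT. \tag{2}
$$

For $x,z\le\bar x$ we have $f_z\le e^{|z-x|H}f_x$. By dominated convergence, $I(\cdot)$ is continuous and $\mathbb E_x\ell_x=0$. For bounded $G$, the map $x\mapsto\mathbb E_xG(Y)$ has the continuous derivative $\operatorname{Cov}_x(G,\ell_x)$. Taylor expansion gives

$$
\ln\mathbb E_xe^{\beta\ell_x}=(1+o(1))\,I\beta^2/2\qquad\text{as }\beta\to0,\ x\to\bar s. \tag{3}
$$

## III. The Limits of an Arbitrary Audit

Fix an audit and an optimal strategy under which it enforces $s$. The strategy may be random and adaptive, and it may invest in many installments.

### A. Accounting for the Burden

We start the clock when the product first comes close to the standard. Put $b=s-1/L$ and $b'=s+1/L$, and let $\rho$ be the first $t\le\tau$ with $x_t>b$. Let $A=\mathbb E\alpha^{\rho-1}$, which is positive because $\rho\le\tau$ a.s. on $\{\tau<\infty\}$.

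Define a probability measure $Q$ by $dQ/d\mathbb P=\alpha^{\rho-1}/A$. This density is determined before $Y_\rho$ is drawn, so the outcomes from round $\rho$ on keep their conditional laws under $Q$. On $\{\rho<\infty\}$, set

$$
\theta=\tau-\rho+1,\qquad \Pi'=\alpha^{\theta-1}R-C(x_{\rho-1})-\alpha^{1-\rho}\sum_{t\ge\rho}e_t,\qquad D=R-C(s)-\Pi'.
$$

Thus $D$ is the realized burden as seen from round $\rho$. Note that

$$
\alpha^{\rho-1}\Pi'-\Pi=\sum_{t<\rho}e_t-\alpha^{\rho-1}C(x_{\rho-1})\in[0,C(b)]. \tag{4}
$$

**Lemma 1.** Let $R_b=R-C(s)+C(b)$, so that $R_b\to R$. For $\alpha$ near one:

(i) $D\ge R_b(1-\alpha^{\theta-1})+\alpha^{\theta-1}\big(C(x_\tau)-C(s)\big)\ge0$.

(ii) $\mathbb E_QD\le B-U(1/A-1)\le B$.

(iii) $\Pi$ has finite moments under $\mathbb P$, and each moment of $D$ under $Q$ is bounded uniformly in $\alpha$ and in the audit.

*Proof.* The costs subtracted in $\Pi'$ are at least

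$$C(x_\rho)+\alpha^{\theta-1}\big(C(x_\tau)-C(x_\rho)\big)\ge(1-\alpha^{\theta-1})C(b)+\alpha^{\theta-1}C(x_\tau),$$

which gives (i). Since $\Pi\le0$ a.s. on $\{\rho=\infty\}$, (4) gives $U\le A\,\mathbb E_Q\Pi'$. This is (ii).

For (iii), let $\mathcal G_t$ be the vendor's information when it chooses $x_t$, including its seed. Optimality implies

$$\mathbb E\Big[\sum_{r\ge t}e_r\,\Big|\,\mathcal G_t\Big]\le R\alpha^{t-1},$$

since on an event where this fails the vendor would gain by ceasing to invest. We now use the classical energy inequality argument [17]. Bound $(\sum_{r\ge t}e_r)^p$ by $p!\sum_{t\le r_1\le\dots\le r_p}e_{r_1}\cdots e_{r_p}$, and sum out the last index repeatedly. This gives

$$\mathbb E\Big[\Big(\sum_{r\ge t}e_r\Big)^p\,\Big|\,\mathcal G_t\Big]\le p!\,(R\alpha^{t-1})^p.$$

Apply this with $t=1$ for $\Pi$, and on each event $\{\rho=t\}\in\mathcal G_t$ for $D$. ∎

### B. Postponing a Layer of Investment

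Let $\chi_t=\mathbf 1\{t\le\tau,\ b<x_t\le b'\}$. For $j\ge1$ and $t=\rho+j-1$, put $\xi_j=\chi_t\ell_{x_t}(Y_t)$, with $\xi_j=0$ if $\rho=\infty$. The $\xi_j$ are martingale differences under both $\mathbb P$ and $Q$. Write $S_n=\sum_{j\le n}\xi_j$.

**Lemma 2.** For every $n\ge1$,

$$
-\mathbb E_Q[DS_n]\ \ge\ \mathbb E_Q\big[\alpha^{\theta-1}C'(x_\tau)\chi_\tau\mathbf 1\{\theta\le n\}\big]. \tag{5}
$$

*Proof.* Call round $t$ *active* if $\chi_t=1$ and $t<\rho+n$. For $h>0$, consider the following deviation. The vendor computes $x_t$ and its messages from its original strategy. It actually holds $y_t=\max\{b,x_t-h\}$ in active rounds and $y_t=x_t$ otherwise. The active rounds, if any, form an interval starting at $\rho$, so $(y_t)$ is nondecreasing.

The law of the seeds and outcomes under this deviation has density

$$\mathcal L_h=\prod_{t\text{ active}}\frac{f_{y_t}(Y_t)}{f_{x_t}(Y_t)}$$

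with respect to $\mathbb P$. This holds on the infinite horizon because there are at most $n$ factors, each of conditional mean one.

For given seeds and outcomes, summation by parts shows that the deviation saves

$$
G_h=\sum_{t<\tau}\varepsilon\alpha^{t-1}\big(C(x_t)-C(y_t)\big)+\alpha^{\tau-1}\big(C(x_\tau)-C(y_\tau)\big),
$$

where every term is nonnegative. Optimality gives $\mathbb E[\mathcal L_hG_h]\le\mathbb E[\Pi(1-\mathcal L_h)]$.

Divide by $h$ and let $h\downarrow0$. We have $(1-\mathcal L_h)/h\to S_n$ pointwise. This quotient is bounded in absolute value by $\bar He^{h\bar H}$, where $\bar H=\sum_{t\text{ active}}H(Y_t)$ has an exponential moment. The convergence therefore holds in mean square. By Lemma 1(iii) and Fatou's lemma,

$$\mathbb E[\Pi S_n]\ge\mathbb E\big[\alpha^{\tau-1}C'(x_\tau)\chi_\tau\mathbf 1\{\tau<\rho+n\}\big].$$

The quantity in (4) is bounded and is determined before $Y_\rho$. Hence $\mathbb E[\Pi S_n]=A\,\mathbb E_Q[\Pi'S_n]=-A\,\mathbb E_Q[DS_n]$. Dividing by $A$ gives (5). ∎

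A vendor who is certified within $n$ rounds never pays for the postponed layer. Only evidence from those same $n$ rounds can deter this. The next lemma measures how much deterrence that evidence can supply.

**Lemma 3.** Suppose that, along a sequence $\alpha\to1$, we have $\mathbb E_QD/d\to k<\infty$ and $\theta/T$ converges in law under $Q$ to $\Theta\in[0,\infty]$. Then $\mathbb E\Theta\le k$. Moreover, every nonincreasing $\Lambda:[0,\infty]\to[0,\infty)$ with bounded support satisfies

$$
\mathbb E\Lambda(\Theta)\le(k-\mathbb E\Theta)\Big(3\int_0^\infty\Lambda^2\Big)^{1/2}. \tag{6}
$$

*Proof.* We may assume that $\Lambda$ is continuous and nonzero. The general case follows by approximating from above with $n\int_{t-1/n}^t\Lambda(r_+)\,dr$. Fix $t_0$ such that $\Lambda$ vanishes on $[t_0,\infty]$, and put $S=\sum_j\Lambda(j/T)\xi_j$.

Sum (5) over $n$ with the nonnegative weights $\Lambda(n/T)-\Lambda((n+1)/T)$. This gives

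$$-\mathbb E_Q[DS]\ge\mathbb E_Q\big[\alpha^{\theta-1}C'(x_\tau)\chi_\tau\Lambda(\theta/T)\big].$$

On $\{\theta\le t_0T,\ \chi_\tau=0\}$ we have $x_\tau>b'$, so $D\ge(c-o(1))/L$ by Lemma 1(i). This event thus has probability $O(Ld)=o(1)$. Since $\varepsilon T\to0$,

$$
\liminf\big(-\mathbb E_Q[DS]\big)\ge c\,\mathbb E\Lambda(\Theta). \tag{7}
$$

Split $D=D_1+D_2$, where $D_1=R_b\big(1-\alpha^{(\theta-1)\wedge t_0T}\big)$ is the cost of ordinary waiting. By Lemma 1(i) and (2),

$$
0\le D_2\le D,\qquad \mathbb E_QD_2/d\to k-\mathbb E(\Theta\wedge t_0). \tag{8}
$$

Ordinary waiting provides no deterrence in the limit. Indeed, $D_1=O(d)$ and $\mathbb E_QS^2=O(T)$, so

$$|\mathbb E_Q[D_1S]|=O(d\sqrt T)=O(L^{-1/2}).$$

To treat $D_2$, fix $\gamma\in(0,1)$ and set

$$V=IT\int\Lambda^2,\qquad q=(1+\gamma)\sqrt{2VL/3},\qquad \beta=q/V=\varepsilon^{1/3+o(1)}.$$

Iterating (3) gives $\mathbb E_Qe^{-\beta S}\le\exp\big((1+o(1))\beta^2V/2\big)$. Let $F=(-S-q)_+$. Since $z^{1+\gamma}\le e^z$ for $z\ge0$,

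$$
\mathbb E_QF^{1+\gamma}\le\beta^{-(1+\gamma)}\,\mathbb E_Qe^{-\beta(S+q)}\le\beta^{-(1+\gamma)}\varepsilon^{(1+\gamma)^2/3-o(1)}.
$$

Thus $\|F\|_{1+\gamma}\le\varepsilon^{\gamma/3-o(1)}\to0$. Hölder's inequality and Lemma 1(iii) give $\mathbb E_Q[D_2F]\to0$, and so

$$-\mathbb E_Q[D_2S]\le q\,\mathbb E_QD_2+o(1).$$

By (2), $qd\to(1+\gamma)c\,(3\int\Lambda^2)^{1/2}$. Combining this with (7) and (8) yields

$$\mathbb E\Lambda(\Theta)\le(1+\gamma)\big(k-\mathbb E(\Theta\wedge t_0)\big)\Big(3\int\Lambda^2\Big)^{1/2}.$$

Letting $\gamma\downarrow0$ and $t_0\to\infty$ proves both claims. ∎

### C. The Minimum Burden and the Waiting Time

**Theorem 1.** Any audits that enforce standards $s_\alpha\to\bar s>0$ have burden $B\ge(1-o(1))\,d$.

*Proof.* Take any subsequence along which $\mathbb E_QD/d$ has a finite limit $k$. Pass to a further subsequence along which $\theta/T$ converges in law on $[0,\infty]$. For $\Lambda_0(t)=(1-t)_+$ we have $3\int\Lambda_0^2=1$, so (6) becomes

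$$
k\ge1+\mathbb E(\Theta-1)_+. \tag{9}
$$

Hence $\liminf\mathbb E_QD/d\ge1$, and Lemma 1(ii) completes the proof. ∎

**Theorem 2.** Suppose that audits enforce $s_\alpha\to\bar s>0$ with $B=(1+o(1))d$ and $\liminf U>0$. Then

$$\mathbb P(\tau\le tT)\to2t-t^2\qquad\text{for every }t\in[0,1].$$

*Proof.* The preceding proof and Lemma 1(ii) give $\mathbb E_QD/d\to1$ and $1-A=o(d)$. It follows that $\rho/T\to0$ in probability and that $Q-\mathbb P\to0$ in total variation. It therefore suffices to identify each subsequential limit $\Theta$ in Lemma 3, with $k=1$.

By (9), $\Theta\le1$ a.s., and (6) holds with equality at $\Lambda_0$. For $t\in[0,1]$, apply (6) to $\Lambda_0+h\mathbf 1_{[0,t]}$ and differentiate at $h=0^+$. This gives

$$
\mathbb P(\Theta\le t)\le\tfrac32(1-\mathbb E\Theta)(2t-t^2).
$$

Both sides integrate to $1-\mathbb E\Theta$ over $[0,1]$. By right-continuity, they are equal on $[0,1)$. Letting $t\uparrow1$ shows that $\frac32(1-\mathbb E\Theta)\le1$, and the inequality at $t=1$ shows the reverse. ∎

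An optimal audit must therefore keep the vendor waiting for a random time. To see what predictability costs, suppose that the verdict date is fixed and the vendor invests only at the start. Then $\Theta$ is a constant $t$, and (6) with $\Lambda=\mathbf 1_{[0,t]}$ gives $k\ge t+(3t)^{-1/2}\ge(9/4)^{1/3}$. The burden is asymptotically at least $1.31\,d$.

## IV. Designing an Asymptotically Optimal Audit

### A. A Concealed Spot Check

Fix small constants $\gamma,\eta,\delta>0$, chosen in that order. Let $\varphi$ be the score $\ell_{\bar s}$, clipped at a large level and scaled so that $\mu(x)=\mathbb E_x\varphi$ has $\mu'(\bar s)=1$. As the clipping level grows, $v=\operatorname{Var}_{\bar s}\varphi$ tends to $1/I$. We fix the level so that $v\le(1+\gamma)/I$. Both $\varphi$ and $\ell_x$ are nondecreasing and nonconstant, so $\mu'(x)=\operatorname{Cov}_x(\varphi,\ell_x)>0$ for all $x$.

Let $g(z)=1/(1+e^{-z})$, and define

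$$
m=\lceil L^3\rceil,\qquad w_t=\frac{2(T+1-t)}{T(T+1)},\qquad \lambda=\frac{3(1-\gamma)}{2\Delta},\qquad \hat s=s+\frac\gamma\lambda,\qquad \kappa=\frac{c}{R\eta\lambda}.
$$

The audit uses a screening statistic and a review statistic,

$$
Z_0=\frac1L\sum_{t\le m}\big(\varphi(Y_t)-\mu(\bar s-\delta)\big),\qquad Z=z^*+\lambda\sum_{t\le T}w_t\varphi(Y_t).
$$

The offset $z^*$ is chosen so that $\mathbb E e^{-Z}=\kappa$ under the constant investment $\hat s$. The auditor secretly selects one of two tracks.

1. *Light review, with probability $1-\eta$.* Draw $J$ with $\mathbb P(J=t)=w_t$. In round $N=\max\{J,m\}$, certify with probability $g(Z_0)$.
2. *Full review, with probability $\eta$.* In round $N=T$, certify with probability $g(Z_0)g(Z)$.

The vendor hears nothing before round $N$, and a rejection is final. A light review has all its evidence by round $m$. Its verdict is withheld only so that continued waiting does not reveal a full review.

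### B. The Vendor's Optimal Strategy

Investing after a rejection is strictly wasteful. A pure strategy is thus a nondecreasing path $\mathbf x=(x_1,\dots,x_T)$, followed until the verdict. Summation by parts gives its payoff as

$$
U(\mathbf x)=\mathbb E_{\mathbf x}\Psi(Z_0,Z)-\sum_{t\le T}\omega_tC(x_t),\qquad \Psi(z_0,z)=R\,g(z_0)\big(A_0+A_1g(z)\big).
$$

Here $A_0=(1-\eta)\mathbb E\alpha^{\max\{J,m\}-1}$, $A_1=\eta\alpha^{T-1}$, and

$$\omega_t=\alpha^{t-1}\mathbb P(N\ge t)-\alpha^t\mathbb P(N>t).$$

The $\omega_t$ are nonnegative and sum to one, and $\omega_T\ge A_1$. In particular, an optimal path exists.

**Lemma 4.** For each path there are $M_0,M_1>0$ such that, uniformly in the path and in $t$,

$$
\partial_{x_t}\mathbb E_{\mathbf x}\Psi=(1+o(1))\,\mu'(x_t)\Big(M_0\frac{\mathbf 1\{t\le m\}}m+M_1w_t\Big).
$$

*Proof.* Let $\tilde\Psi$ be the value of $\Psi$ when $Y_t$ is replaced by an independent copy $\tilde Y_t$. The derivative equals

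$$\tfrac12\,\mathbb E\big[(\Psi-\tilde\Psi)\big(\ell_{x_t}(Y_t)-\ell_{x_t}(\tilde Y_t)\big)\big].$$

By the mean value theorem, $\Psi-\tilde\Psi$ equals $\varphi(Y_t)-\varphi(\tilde Y_t)$ times

$$L^{-1}\mathbf 1\{t\le m\}\,\partial_{z_0}\Psi+\lambda w_t\,\partial_z\Psi,$$

evaluated at an intermediate point. Both partial derivatives are positive, and their logarithms are 1-Lipschitz in each variable. Changing one outcome moves $(Z_0,Z)$ by $O(1/L+\lambda/T)=o(1)$. Each partial derivative is therefore within a factor $1+o(1)$ of its conditional mean given the other outcomes.

Finally, $(\varphi(Y_t)-\varphi(\tilde Y_t))(\ell_{x_t}(Y_t)-\ell_{x_t}(\tilde Y_t))$ is nonnegative and has mean $2\mu'(x_t)$. The claim follows with $M_0=(m/L)\,\mathbb E\partial_{z_0}\Psi$ and $M_1=\lambda\,\mathbb E\partial_z\Psi$. ∎

**Theorem 3.** Let $\zeta>0$ and $s_\alpha\to\bar s>0$, with $R-C(s_\alpha)\ge(1+\zeta)d$. There are $\gamma,\eta,\delta$ such that the following holds for all $\alpha$ near one. Under the concealed spot check, every optimal strategy invests at least $s_\alpha$ before the first test and nothing afterwards. The burden is less than $(1+\zeta)d$, and the product is certified with probability $1-O(d)$.

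*Proof.* We write $U(x)$ for the payoff of the constant path $x$, and we let $\pi(x)=\mathbb E_xg(-Z)$. The function $\pi$ is nonincreasing, because $\varphi$ and the scores are monotone. Note that

$$
0\le R(A_0+A_1)-RA_1\pi(x)-C(x)-U(x)\le R\,\mathbb E_xg(-Z_0). \tag{10}
$$

*Step 1: The path $\hat s$ has a small burden.* On any path, Hoeffding's lemma gives

$$\mathbb Eg(\pm Z_0)\le\mathbb Ee^{\pm Z_0}\le\exp\big(\pm\mathbb EZ_0+O(L)\big). \tag{11}$$

Under $\hat s$, the mean $\mathbb EZ_0$ is positive and of order $L^2$, so the right side of (10) is $o(\varepsilon)$. Since $\pi(\hat s)\le\kappa$,

$$
U(\hat s)\ge R(A_0+A_1)-RA_1\kappa-C(\hat s)-o(\varepsilon). \tag{12}
$$

We have $\mathbb EJ=(T+2)/3$, so $R(1-A_0-A_1)\le R\varepsilon\,\mathbb EN\le(\frac13+\eta+o(1))d$. Also $RA_1\kappa\le c/\lambda$ and $C(\hat s)-C(s)\le(\gamma+o(1))c/\lambda$. For small $\gamma$ and $\eta$, it follows that

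$$
R-C(s)-U(\hat s)\le\Big(\frac13+\eta+\frac{2(1+\gamma)}{3(1-\gamma)}+o(1)\Big)d\le\Big(1+\frac\zeta2\Big)d. \tag{13}
$$

From now on, let $\mathbf x$ be any optimal path. Then $U(\mathbf x)\ge U(\hat s)\ge\zeta d/2$.

*Step 2: The levels $x_m,\dots,x_T$ are close to $\bar s$.* If $x_m<\bar s-2\delta$, then (11) gives $U(\mathbf x)\le R\,\mathbb Eg(Z_0)=o(\varepsilon)$, a contradiction. So $x_m\ge\bar s-2\delta$.

By (13), $\sum_t\omega_tC(x_t)\le C(\bar s)+o(1)$. Moreover, $\sum_{t<m}\omega_t=o(1)$ and $\omega_T\ge\eta-o(1)$. Hence

$$C(x_T)\le C(\bar s-2\delta)+\frac{C(\bar s)-C(\bar s-2\delta)}\eta+o(1).$$

Put $r(x)=C'(x)/\mu'(x)$. By taking $\delta$ small, we ensure that $x_m,\dots,x_T$ lie in a fixed compact interval on which $\min r\ge(1-\eta/2)\max r>0$. We also require $C(\bar s)-C(\bar s-2\delta)<R\eta/2$.

*Step 3: The path is constant.* Let $W_i=\sum_{t\le i}w_t$ and $\Omega_i=\sum_{t\le i}\omega_t$. For $1\le i<T$ we have $i/T\le W_i\le\min\{i/m,1\}$, and

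$$
\Omega_i\le\varepsilon i+\mathbb P(N\le i)\le\big(\varepsilon T+(1-\eta)\mathbf 1\{i\ge m\}\big)W_i\le W_i. \tag{14}
$$

Suppose that $\mathbf x$ is not constant. Let $\{1,\dots,i\}$ and $\{j+1,\dots,T\}$ be its first and last maximal constant blocks, and put $M=M_0+M_1$. It is feasible to raise the first block slightly, or to lower the last block slightly. By optimality and Lemma 4,

$$
(1-o(1))MW_i\le\Omega_i\,r(x_1),\qquad (1+o(1))M(1-W_j)\ge(1-\Omega_j)\,r(x_T).
$$

By (14), the second inequality gives $M\ge(1-o(1))r(x_T)$. The first then gives

$$r(x_T)\le(1+o(1))\big(\varepsilon T+(1-\eta)\mathbf 1\{i\ge m\}\big)\,r(x_1).$$

If $i<m$, the right side tends to zero, because $r$ is bounded on bounded intervals. If $i\ge m$, then $x_1=x_m$, and $r(x_T)\le(1-\eta+o(1))r(x_m)$. Both cases contradict Step 2.

*Step 4: The constant level exceeds $s$.* Suppose that the level is $x=\hat s-h/\lambda$ with $h\ge\gamma$. By (10), (12), and optimality,

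$$
RA_1\big(\pi(x)-\kappa\big)\le C(\hat s)-C(x)+o(\varepsilon). \tag{15}
$$

When $h\le L^2$, dividing by $RA_1\kappa\sim c/\lambda$ gives

$$
\pi(x)/\kappa\le1+(1+o(1))h. \tag{16}
$$

We show that $\pi$ grows too quickly for these bounds to hold.

Since $\sum w_t^2\sim4/(3T)$, (2) and the choice of $v$ give

$$\Sigma:=\lambda^2v\sum_tw_t^2\le(1-\gamma)\tfrac23L$$

for $\alpha$ near one. The random summands of $Z$ are independent and uniformly $o(1)$. For fixed $p>0$, uniformly in $0\le h\le L^2$, we therefore have

$$
\ln\mathbb E_xe^{-pZ}=-p\,\mathbb E_xZ+p^2\Sigma/2+o(L). \tag{17}
$$

In the same range, $\partial_x\ln\mathbb E_xe^{-\lambda w_t\varphi}=-(1+o(1))\lambda w_t$. Summing over $t$ and integrating gives

$$\mathbb E_xe^{-Z}=\kappa\,e^{(1+o(1))h}.$$

Now let $h\le h_0:=\gamma^2L/6$. Since $\ln\kappa=-L/3+o(L)$, (17) yields

$$
\ln\frac{\mathbb E_xe^{-(1+\gamma)Z}}{\mathbb E_xe^{-Z}}=\gamma\Big(\ln\mathbb E_xe^{-Z}+\frac{(1+\gamma)\Sigma}2\Big)+o(L)\le-\frac{\gamma^3L}6+o(L).
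$$

Because $e^{-z}-e^{-(1+\gamma)z}\le g(-z)\le e^{-z}$ for all $z$, it follows that

$$\pi(x)/\kappa=(1+o(1))\,e^{(1+o(1))h}\qquad\text{uniformly in }0\le h\le h_0.$$

Three cases remain.

- If $\gamma\le h\le h_0$, this estimate contradicts (16), since $e^h\ge1+h+h^2/2$.
- If $h_0\le h\le L^2$, monotonicity gives $\pi(x)/\kappa\ge e^{h_0/2}$, which again contradicts (16).
- If $h\ge L^2$, then $\pi(x)\to1$. Indeed, at $h=L^2$ the statistic $Z$ has mean $O(L)-(1+o(1))L^2$ and variance $O(L)$. The left side of (15) then tends to $R\eta$, while the right side is at most $R\eta/2+o(1)$.

Hence $x>s$. The burden bound is (13). The certification probability follows from $U(x)\le R\,\mathbb P(\tau<\infty)-C(s)$. ∎

As $\gamma,\eta\to0$, one third of the burden in (13) comes from waiting and two thirds from rejecting compliant vendors. The weights $w_t$ serve twice: they weight the evidence, and they set the distribution of the verdict date. This match is what removes the gain from postponing investment.

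## V. Incentivizing Audit Participation

Let $u\in[0,R)$ be the vendor's payoff from opting out and retaining its liability. Its *capacity* $x^*$ is defined by $C(x^*)=R-u$. Let $X_\alpha$ be the supremum of the standards that can be enforced with value $U\ge u$.

**Theorem 4.** Under Assumptions 1 and 2, as $\alpha\to1$:

(i) $X_\alpha=x^*-(1+o(1))\Delta(x^*)$, which is (1). The same formula holds if the standard must be met by the initial investment $x_1$.

(ii) For a fixed standard $s>0$ with $C(s)<R$, the supremum of $U$ over all audits that enforce $s$ is

$$R-C(s)-(1+o(1))\,C'(s)\Delta(s).$$

*Proof.* For (i), take $\bar s=x^*$ and $\zeta\in(0,1)$. Enforcing $x^*-(1-\zeta)\Delta$ with $U\ge u$ requires $B\le(1-\zeta+o(1))d$, which Theorem 1 excludes. This excludes every higher standard as well. For $s=x^*-(1+2\zeta)\Delta$, Theorem 3 applies and gives $U>u$ and $x_1\ge s$. Let $\zeta\downarrow0$. Part (ii) follows from Theorems 1 and 3 with $s_\alpha=s$. ∎

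In [3], risk aversion affects the outside option but not the opt-in value. Maximizing coverage under a minimum effort requirement therefore amounts to maximizing $U$, which is done in part (ii).

The auditor need not know which vendor it faces.

**Proposition 5.** Fix $s>0$ and finitely many vendor types $(R_i,C_i)$ that satisfy Assumption 1 and $C_i(s)<R_i$. Let type 1 maximize $C_i'(s)/R_i$, and let $d_1$ be its value of $d$. For every $\zeta>0$ and $\alpha$ near one, a single audit makes every type invest at least $s$ up front, with

$$\max_i B_i/R_i\le(1+\zeta)\,d_1/R_1.$$

Every audit that enforces $s$ for all types has $\max_iB_i/R_i\ge(1-o(1))\,d_1/R_1$.

*Proof.* Rescale payoffs so that $R_i=R_1$, and hence $C_i'(s)\le c:=C_1'(s)$. Use the audit built for type 1, with $\delta$ small enough for every type. The proof of Theorem 3 uses the equality $C'(s)=c$ only to bound cost differences from above, in (13) and (16). It therefore applies to each type. The lower bound is Theorem 1 for type 1. ∎

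## VI. The Roles of Memory and Patching

### A. Audits That Certify at the First Pass

A *first-pass audit* is a fixed sequence of functions $\psi_t:\mathbb R\to[0,1]$ for which $p_t(x)=\mathbb E_x\psi_t$ is nondecreasing. In round $t$ it certifies with probability $\psi_t(Y_t)$, and the vendor learns only whether it passed. These are the static and dynamic audits of [3] that can be built from the test $(f_x)$. They include every sequence of thresholds on a Gaussian measurement.

**Theorem 6.** Fix $u\in[0,R)$. There is $c_0>0$ such that, for $\alpha$ near one, no first-pass audit enforces $x^*-c_0/(L\ln L)$ with value $U\ge u$.

The proof is in Appendix A. No schedule of easier and harder tests can thus make the gap polynomially small in $1-\alpha$, as the concealed spot check does.

### B. Audits with a Code Freeze

Suppose instead that the vendor chooses one level $x$ before the audit begins and cannot change it. Let $X_\alpha^{\rm fr}$ be the analogue of $X_\alpha$.

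**Theorem 7.** For $u\in[0,R)$, we have $X_\alpha^{\rm fr}=x^*-(1+o(1))\sqrt{2\varepsilon/I(x^*)}$.

The proof is in Appendix B. Under a freeze, a vendor cannot respond to learning that it was selected for review, so all other vendors can be released after the screening. The cube root in (1) is therefore caused by the ability to patch.

## VII. Conclusion

We determined, with the sharp constant as $\alpha\to1$, how much security a voluntary audit built from regular noisy tests can guarantee. The bound holds for arbitrary memory, randomization, and communication. It is approached by screening every vendor, reviewing a few closely, and hiding that selection behind a triangular delay.

The results are asymptotic, and we have not estimated how close $\alpha$ must be to one. They concern the least secure certified product, and they assume that the auditor can commit to delays and final rejections. Maximizing average security, and designing audits without such commitment, are questions that we leave open.

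## Appendix: Complete Proofs for Section VI

### A. Proof of Theorem 6

Suppose that $s=x^*-c_0/(L\ln L)$ is enforced with $U\ge u$ along a sequence $\alpha\to1$. Then

$$\mathbb E_QD\le B\le(1+o(1))\frac{c\,c_0}{L\ln L}.$$

Apply (5) with $n=\lceil1/\varepsilon\rceil$. Lemma 1(i) gives

$$1-\mathbb E_Q\alpha^{\theta-1}=O(B),\qquad Q(\theta>n)=O(B),\qquad \mathbb E_Q\big[\alpha^{\theta-1}\mathbf 1\{x_\tau>b'\}\big]=O(BL).$$

All three tend to zero, so $-\mathbb E_Q[DS_n]\ge c-o(1)$.

Both $D$ and $dQ/d\mathbb P$ depend only on the vendor's seed and the pass/fail record. We may therefore replace each $\xi_j$ by its conditional mean given these. Let $p$ and $p'$ denote $p_t(x_t)$ and $p_t'(x_t)$ in the round $t=\rho+j-1$. The conditional mean is $\chi_tp'/p\ge0$ after a pass and $-\chi_tp'/(1-p)$ after a failure.

Let $K_0$ bound $\mathbb E_xe^{a|\ell_x|}$ for $x\le x^*+1$. For any $[0,1]$-valued $\psi$ with mean $p>0$, Jensen's inequality gives

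$$|\mathbb E_x[\psi\ell_x]|\le\frac pa\ln\frac{K_0}p.$$

Put $h_j=-\ln(1-p)\ge p$. If $p\ge1/2$, apply this bound to $1-\psi_t$. Otherwise apply it to $\psi_t$, treating $p\ge\varepsilon^2$ and $p<\varepsilon^2$ separately. In every case,

$$\chi_t\frac{p'}{1-p}\le K_1L\,(h_j+\varepsilon^2),$$

where $K_1$ depends only on $a$ and $K_0$. With $\Gamma=\sum_{j<\theta}h_j$, we obtain

$$c-o(1)\le K_1L\,\mathbb E_Q[D\Gamma].$$

Given the seed, the pass probabilities along a run of failures are deterministic. The event $\Gamma>z$ requires failing every test until the sum of the $h_j$ exceeds $z$, so $Q(\Gamma>z)\le e^{-z}$. By Cauchy–Schwarz and Lemma 1(iii),

$$\mathbb E_Q[D\Gamma]\le zB+\|D\|_2\,\|(\Gamma-z)_+\|_2\le zB+O(e^{-z/2}).$$

Taking $z=4\ln L$ gives $c\le4K_1c\,c_0+o(1)$. This is false if $c_0<1/(4K_1)$. ∎

### B. Proof of Theorem 7

Take $\bar s=x^*$ and fix $\gamma\in(0,1/15)$.

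*Upper bound.* Suppose that $s=x^*-(1-2\gamma)\sqrt{2\varepsilon/I}$ is enforced with $U\ge u$ along a sequence $\alpha\to1$. Conditioning on the vendor's seed gives an optimal pure strategy with level $x\ge s$. Since $u\le R-C(x)$, we also have $x\le x^*$.

Hold this strategy's message rule fixed, and let $q(z)=\mathbb E_z\alpha^\tau$. The derivative of $\mathbb P_z(\tau=t)$ is at most $\sqrt{tI(z)}$ in absolute value, so $q$ can be differentiated term by term. Thus

$$q'(x)=\mathbb E_x[\alpha^\tau S_\tau],\qquad\text{where now } S_t=\sum_{j\le t}\ell_x(Y_j).$$

Optimality of $x$ gives $Rq'(x)/\alpha=C'(x)$.

Let $\beta=(1-\gamma)\sqrt{2\varepsilon/I}$. By (3), $\alpha^te^{\beta S_t}$ is a nonnegative supermartingale. Hence

$$1\ge\mathbb E_x[\alpha^\tau e^{\beta S_\tau}]\ge q(x)+\beta q'(x).$$

It follows that

$$U=\frac{Rq(x)}\alpha-C(x)\le\frac R\alpha-\beta C'(x)-C(s)=u-(\gamma-o(1))\,c\sqrt{2\varepsilon/I}<u,$$

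a contradiction.

*Lower bound.* Use $\varphi,\mu,v,m,Z_0$ from Section IV. Let $K_2$ be the length of the range of $\varphi$, and now put

$$\hat s=x^*-(1+7\gamma)\sqrt{2v\varepsilon},\qquad \bar G=\frac{(1+5\gamma)cv}{R\eta}.$$

In round $m$, reject with probability $g(-Z_0)$. Certify a surviving vendor at once with probability $1-\eta$. Otherwise, let $G_t$ be the sum of $\varphi(Y)-\mu(\hat s)$ over the next $t$ tests, and certify after $\hat\tau=\inf\{t:G_t\ge\bar G\}$ further rounds. The vendor's payoff is

$$U(x)=R\alpha^{m-1}\,\mathbb E_xg(Z_0)\,\big[1-\eta\,(1-\mathbb E_x\alpha^{\hat\tau})\big]-C(x).$$

This is continuous in $x$ and tends to $-\infty$, so it has a maximizer.

At $x=\hat s$, the process $\alpha^te^{\beta_0G_t}$ is a martingale for some $\beta_0\sim\sqrt{2\varepsilon/v}$. When stopped at $\hat\tau$ it is bounded, and it tends to zero on $\{\hat\tau=\infty\}$. Optional stopping gives $\mathbb E\alpha^{\hat\tau}\ge e^{-\beta_0(\bar G+K_2)}$. Choose $\eta$ so that $R\eta K_2<\gamma cv$. Using (11), we get

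$$
U(\hat s)\ge R-C(\hat s)-(1+6\gamma)c\sqrt{2v\varepsilon}=u+(\gamma-o(1))\,c\sqrt{2v\varepsilon}. \tag{18}
$$

By (11), any level below $x^*-2\delta$ earns at most $o(\varepsilon)$ and is not optimal. Now consider $x=\hat s-h$ with $0\le h\le2\delta$, and set

$$\beta=(1-2\gamma)\,\frac{h+\sqrt{h^2+2v\varepsilon}}{v}.$$

For small $\delta$ and $\alpha$ near one, we have $\beta\bar G\le\gamma$, $C(\hat s)-C(x)\le(1+\gamma)ch$, and

$$\ln\mathbb E_xe^{\beta(\varphi-\mu(\hat s))}\le-(1-\gamma)\beta h+(1+\gamma)v\beta^2/2\le\varepsilon.$$

Thus $\alpha^te^{\beta G_t}$ is a supermartingale, and $\mathbb E_x\alpha^{\hat\tau}\le e^{-\beta\bar G}\le1-(1-\gamma)\beta\bar G$. Since $(1+5\gamma)(1-\gamma)(1-2\gamma)\ge1+\gamma$,

$$U(x)\le R-C(\hat s)-c\sqrt{h^2+2v\varepsilon}.$$

Comparing with (18), an optimal level of this form has $h^2\le30\gamma v\varepsilon$. The audit therefore enforces $\hat s-\sqrt{30\gamma v\varepsilon}$ with $U>u$. Since $v\le(1+\gamma)/I$, letting $\gamma\downarrow0$ completes the proof. ∎
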